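# On the Stability of an $N$-class Aloha Network at Finite Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability region of an $N$-class Poisson Aloha network is known under the high-mobility assumption, which makes the topologies of different slots independent. Here that assumption is removed. The sources carry their queues along independent random walks whose steps have a bounded density and scale $v$. For Rayleigh link distances, arbitrary access probabilities and large $v$, the set of Bernoulli arrival rates that keep the queue lengths tight is shown to lie between $(1-C/v^2)\mathcal R$ and $(1+C/v^2)\mathcal R$, where $\mathcal R$ is the high-mobility region. The same holds for every link-distance law with a finite fourth moment whose throughput has a positive derivative in the load up to saturation. The order $v^{-2}$ is optimal for every $N\ge2$, already for classes with identical radio parameters.

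## I. Introduction

Current wireless systems place sensors, vehicles and handheld devices on the same channel. These users differ in density, transmit power and traffic, and a basic design question is which traffic intensities they can sustain together. The question is hard because the queues are coupled: a terminal interferes only while it has packets, and it keeps its packets longer when others interfere. The classical tool for such systems is stochastic dominance [1], [2].

Stamatiou and Haenggi [3] applied this tool to Poisson networks with one or two classes and a fixed link distance. Dester, Cardieri and Brito [4, Theorem 1] took Rayleigh link distances and obtained the stability region of $N$ classes in closed form, with all access probabilities equal to one; see also [5]. These works, like [6] and [7], adopt the high-mobility model of [8]. That model is the limit of a random walk whose steps become infinitely long. It removes all correlation between a terminal and the queues around it, so that the analysis reduces to a fixed-point equation.

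Less is known away from this limit. For static networks, [9] gives separate necessary and sufficient conditions. Ramesan and Baccelli [10] establish a stability condition for a queue among Poisson interferers moving at any nonzero speed. For coupled queues, treating all interferers as saturated in this way certifies only a box inside the region of [4]. Bordenave, McDonald and Proutière [11] justify a fixed-point region in a different limit, that of many users on one collision channel.

The present work treats the infinite network of coupled queues with steps of finite scale $v$. The step law has a bounded density, and stability means tightness of the queue lengths.

- For large $v$, Theorem 1 locates the whole $N$-class stability region up to a factor $1\pm C/v^2$. It also decides, with an error of the same order, which classes remain stable in an overloaded network. The access probabilities are arbitrary. The link distance needs a finite fourth moment and the monotonicity condition (M) below, both of which always hold in the Rayleigh case. The region of [4] is recovered as $v\to\infty$.
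- Theorem 2 shows that the exponent cannot be improved. For $N\ge2$ classes with identical radio parameters, Rayleigh distances and full access, the formula of [4] overestimates the rate available to one heavily loaded class by an amount of exact order $v^{-2}$.

The main difficulty is that nearly saturated queues have arbitrarily long memory, so estimates over a fixed time horizon do not suffice. We compare each class with a family of isolated queues, prove a one-sided $L^1$ contraction for every member of the family, and integrate over the family to obtain a variance bound. Comparison with all constant states is an idea borrowed from Kruzhkov's theory of conservation laws [12].

Section II defines the model and Section III studies one class at a time. Section IV combines the classes and proves the main theorem. Section V determines the order of the loss caused by finite speed, and Section VI concludes. The longer proofs are in the appendices, and Table I collects the notation.

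## II. System Model

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\alpha>2$, $\delta=2/\alpha$ | path loss exponent and its rescaled inverse |
| $\lambda_n,P_n,\theta_n>0$ | density, power and SIR threshold of class $n$ |
| $\lambda=\sum_n\lambda_n$ | total density |
| $p_n\in(0,1]$, $a_n\in(0,1)$ | access probability and arrival rate |
| $w_n=p_nP_n^\delta$ | interference weight |
| $W=\sum_nw_n\lambda_n$ | load of the saturated network |
| $v\ge1$, $\varepsilon=v^{-2}$ | step scale and error scale |
| $f(y)=v^{-2}f_1(y/v)$ | step density |

At time $0$, the sources of the classes $n=1,\dots,N$ form independent Poisson processes on $\mathbb R^2$ with densities $\lambda_n$. Source $i$ moves according to
$$X_i(t+1)=X_i(t)+v\,\xi_i(t),\qquad t\in\mathbb Z,$$
where the $\xi_i(t)$ are i.i.d. with a bounded density $f_1$. The positions are Poisson in every slot, but different slots are dependent.

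In slot $t$, the destination of $i$ is at $X_i(t)+U_i(t)$. The vectors $U_i(t)\ne0$ are independent, their law depends only on the class, and $\mathbb E|U|^4<\infty$. A class-$n$ source has Bernoulli access variables $e_i(t)$ of mean $p_n$ and Bernoulli arrivals $A_i(t)$ of mean $a_n$. All these variables are independent. Buffers are infinite, and $B_i(t)=\mathbf 1\{Q_i(t)>0\}$, where $Q_i(t)$ is the queue length. The source transmits if $e_i(t)B_i(t)=1$, and it succeeds if its signal-to-interference ratio (SIR) exceeds $\theta_n$. As in [4], fading is i.i.d. Rayleigh and noise is neglected.

Given the positions and the set of transmitters, different links succeed independently. For a class-$n$ link with vector $u$, each class-$k$ interferer at displacement $z$ from the source multiplies the success probability by $1-\kappa_{nku}(z)$, where
$$\kappa_{nku}(z)=\Big(1+\frac{P_n|z-u|^\alpha}{\theta_nP_k|u|^\alpha}\Big)^{-1}.$$
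We may therefore replace the fading by one independent uniform variable for each ordered pair of sources and each slot. Put $K_{ji}(t)=1$, and say that $j$ *blocks* $i$, if $e_j(t)=1$ and the variable of $(j,i,t)$ is below $\kappa_{nkU_i(t)}(X_j(t)-X_i(t))$. Then
$$S_i(t)=e_i(t)\prod_{j\ne i}\big(1-B_j(t)K_{ji}(t)\big),\qquad Q_i(t+1)=(Q_i(t)-S_i(t))_++A_i(t).\tag{1}$$
This recursion is monotone: adding packets or sources can only lengthen the queues.

Integration gives
$$p_k\int\kappa_{nku}(z)\,dz=\omega\,w_k,\qquad \omega=\omega_n(u)=\pi\Gamma(1+\delta)\Gamma(1-\delta)(\theta_n/P_n)^\delta|u|^2 .\tag{2}$$
Given $u$, the number of sources that block a link is thus Poisson with the finite mean $\omega W$. Let $\gamma_{nku}$ be the probability measure proportional to $\kappa_{nku}(z)dz$. Write $\mathbb E_u$ for the average over the class-$n$ link vector, and define
$$s_n(x)=p_n\mathbb E_u e^{-\omega x},\qquad \sigma_n=s_n(W),\qquad r_n(x)=\min\{1,a_n/s_n(x)\}.$$
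Here $s_n(x)$ is the service rate among Poisson interferers of weighted density $x$, and $r_n(x)$ is the long-run busy probability of an isolated queue with that service rate. Throughout the paper we assume
$$\frac{d}{dx}\big(x\,s_n(x)\big)>0\qquad\text{for all }x\in[0,W]\text{ and all }n.\tag{M}$$

For a fixed link distance, (M) means $\omega_nW<1$. If $|U|$ is Rayleigh with mean $\overline R_n$, then $\omega$ is exponential and
$$s_n(x)=\frac{p_n}{1+\phi_nx/P_n^\delta},\qquad \phi_n=4\Gamma(1+\delta)\Gamma(1-\delta)\overline R_n^2\theta_n^\delta,\tag{3}$$
so (M) holds for all parameter values.

Let $\mathbb P_n$ be the Palm law, under which a tagged class-$n$ source $o$ is added at the origin at time $0$. An *initial condition* assigns independent finite queue lengths to the sources, with laws that depend only on the class. Class $n$ is *stable* if the laws of $Q_o(t)$, $t\ge0$, under $\mathbb P_n$ are tight for every initial condition. It is *unstable* if $Q_o(t)\to\infty$ in probability for every initial condition. Let $\mathcal R_v$ be the set of $\boldsymbol a\in(0,1)^N$ for which all classes are stable.

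Unless stated otherwise, the positive constants $C,c,v_0$ and the $O(\cdot)$ terms may depend on all model parameters **except $\boldsymbol a$ and $v$**. By (M), we can fix $\eta_0,c_0\in(0,1)$ such that
$$(xs_n(x))'\ge c_0\ \text{ on } I=[0,W+\eta_0],\qquad 2\eta_0\le w_n\lambda_n\sigma_n,\qquad\text{for all }n.\tag{4}$$
Put $c_1=c_0/\sum_kw_k$.

We use four standard facts.

1. *Mecke formula* [13, Ch. 4]. The mean of a sum over distinct points of a Poisson process is obtained by adding those points to the process and integrating against the intensity.
2. *Harris–FKG inequality* [13, Ch. 20]. Bounded functions of a Poisson process that decrease when points are added are nonnegatively correlated.
3. *Efron–Stein inequality* [14, Ch. 3]. Let $G\in L^2$ be a function of a sequence of independent variables, and let $G^{(l)}$ be obtained by resampling the $l$-th. Then $\operatorname{Var}G\le\frac12\sum_l\mathbb E(G-G^{(l)})^2$.
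4. *Spreading of the walk.* For $\tau\ge1$,
$$\|f^{*\tau}\|_2^2\le\|f^{*\tau}\|_\infty\le C\varepsilon/\tau.\tag{5}$$
This follows by scaling and Fourier inversion, since $\hat f_1\in L^2$ and $|\hat f_1(y)|\le e^{-c\min(|y|^2,1)}$.

## III. Single User Class Analysis

This section studies one class in the environment created by the whole network. No independence between queues is assumed.

### A. Stationary regimes

A *regime* is a solution of (1) for all $t\in\mathbb Z$, with values in $\{0,1,\dots,\infty\}$, that commutes with space and time shifts. We also require $Q(t)$ to be measurable with respect to $\mathcal F_t$, the $\sigma$-field of the positions and slot variables up to time $t-1$. For the tagged source at time $0$, put
$$\rho_n=\mathbb E_n B,\qquad \mu_n=\mathbb E_n S .$$
By (2), $\mu_n\ge\sigma_n$.

**Proposition 1.** *In any regime, each class is either finite ($Q_o<\infty$ a.s.) or infinite ($Q_o=\infty$ a.s.). A finite class satisfies $\mathbb E_n[BS]=a_n$.*

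*Call a regime proper if every infinite class satisfies $\mu_n\le a_n$. There are proper regimes $Q^-$ and $Q^+$ such that every class that is finite in $Q^+$ is stable, and every class that is infinite in $Q^-$ is unstable. The regime $Q^-$ is the increasing limit of networks started empty at times $t_0\to-\infty$.*

*Proof.* See Appendix A. ∎

### B. Service probability

Fix a regime. For a function $h$ on $\mathbb R^2$, define
$$\Lambda_k[h]=\sum_{j\in\text{class }k}B_j(0)\,h(X_j(-1)),\qquad \Lambda_k(y)=\Lambda_k[f(y-\cdot)].$$
Thus $\Lambda_k(y)$ is the conditional density, given $\mathcal F_0$, of busy class-$k$ sources at $y$ in slot $0$. Define $L_k[h]$ and $L_k(y)$ in the same way without the factor $B_j(0)$. If $g(y)$ is a bounded $\mathcal F_0$-measurable field that commutes with translations, integrating over the last step gives
$$\lambda_n\mathbb E_n[B\,g(0)]=\mathbb E[\Lambda_n(0)g(0)],\qquad \lambda_n\mathbb E_n[g(0)]=\mathbb E[L_n(0)g(0)].\tag{6}$$
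Let $\pi_i(t)=\mathbb P(S_i(t)=1\mid\mathcal F_t,X_i(t))$, and set
$$x_{nu}(y)=\sum_kw_k\int\Lambda_k(y+z)\,\gamma_{nku}(dz),\qquad q_n(y)=p_n\mathbb E_ue^{-\omega x_{nu}(y)}.$$

**Lemma 1.** *Every class-$n$ source satisfies $|\pi_i(0)-q_n(X_i(0))|\le C\varepsilon$.*

*Proof.* Let $0\le g_j\le\min(1,g)$ be numbers with a finite sum $\Sigma$. Then, with absolute constants,
$$\prod_j(1-g_j)=e^{-\Sigma}\Big(1-\tfrac12\sum_jg_j^2\Big)+O(g^2)=e^{-\Sigma}+O(g).\tag{7}$$
For $g\le1/2$, expanding the logarithm bounds the first error by $g^2(\Sigma+\Sigma^2)e^{-\Sigma}$. For $g>1/2$, all terms are bounded. The second equality uses $\sum g_j^2\le g\Sigma$.

Condition on $\mathcal F_0$, $X_i(0)=y$ and $U_i(0)=u$. The variables $B_jK_{ji}$, $j\ne i$, are then independent. For $j$ in class $k$, their means are
$$g_j=B_j\,\omega w_k\int f(y+z-X_j(-1))\,\gamma_{nku}(dz)\le C\omega\varepsilon .$$
The sum of these expressions over all $j$, including $i$, is $\omega x_{nu}(y)$. Omitting $i$ changes the sum by at most $C\omega\varepsilon$. Apply (7) and average over $u$. ∎

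### C. Comparison with an isolated queue

For a reference load $\bar x$, define
$$D_k^\pm(\bar x)=\frac{\lambda_k}{s_k(\bar x)}\,\mathbb E_k\Big[B\,\big(\pm(s_k(\bar x)-\pi_o(0))\big)_+\Big].$$
These quantities measure the service that busy sources lose or gain relative to the rate $s_k(\bar x)$. They control the number of busy sources, uniformly in the arrival rates.

**Proposition 2.** *Consider a proper regime, a class $k$, a load $x\in[2\eta_0,W]$, and a function $h\ge0$ in $L^2$ with $\int h=1$. There is a function $\mathcal E_{k,h}\ge0$ such that, for both signs and all $0<\eta\le\eta_0$,*
$$\mathbb E\Big(\pm\big(\Lambda_k[h]-\lambda_kr_k(x\pm\eta)\big)-c_1\eta\Big)_+\le\mathcal E_{k,h}(\eta)+D_k^\pm(x\pm\eta),\tag{8}$$
$$\int_0^{\eta_0}\mathcal E_{k,h}(\eta)\,d\eta\le C(\|h\|_2^2+\varepsilon).\tag{9}$$
*The constant does not depend on $x$, $h$ or the regime.*

*Proof.* See Appendix B. ∎

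## IV. Multiple-Class Network

Under high mobility, the classes interact only through the equation $x=F(x)$, where
$$F(x)=\sum_kw_k\lambda_kr_k(x).$$
Let $\Delta_n(\bar x,x)=(s_n(\bar x)-s_n(x))/(x-\bar x)\ge0$, extended to $x=\bar x$ by continuity.

**Lemma 2.** *The map $F$ has a unique fixed point $x^*=x^*(\boldsymbol a)$. It lies in $(0,W]$ and is nondecreasing in $\boldsymbol a$. For $x,\bar x\in I$,*
$$x\,\Delta_n(\bar x,x)\le(1-c_0)\,s_n(\bar x),\tag{10}$$
$$|F(x)-x^*|\le(1-c_0)\,|x-x^*|.\tag{11}$$

*Proof.* Inequality (10) follows from (4), the bound $s_n\le1$ and the identity
$$x\Delta_n(\bar x,x)=s_n(\bar x)-\frac{xs_n(x)-\bar xs_n(\bar x)}{x-\bar x}.$$
The map $F$ is continuous, $F(0)>0$ and $F\le W$. Hence it has a fixed point $x^*$, and all its fixed points lie in $(0,W]$. By the definition of $r_k$ and (10),
$$|r_k(x)-r_k(x^*)|\le r_k(x^*)\frac{|s_k(x^*)-s_k(x)|}{s_k(x)}\le r_k(x^*)(1-c_0)\frac{|x-x^*|}{x^*}.$$
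Summing with the weights $w_k\lambda_k$ gives (11). Thus $x-F(x)$ has the sign of $x-x^*$, which proves uniqueness. It also proves monotonicity, because $F$ is nondecreasing in $\boldsymbol a$. ∎

If $a_n<\sigma_n$ for every $n$, then all classes are finite in $Q^+$ and hence stable. We may therefore concentrate on the case
$$a_n\ge\sigma_n\quad\text{for some }n.\tag{12}$$
In this case $x^*\ge w_n\lambda_na_n\ge2\eta_0$, so Proposition 2 applies with $x=x^*$. The next lemma shows that the busy sources fluctuate at most at the order of a Poisson process, up to the spatial scale $v$.

**Lemma 3.** *There is $v_0$ such that, under (12) and for $v\ge v_0$, every proper regime satisfies*
$$\mathbb E\Big(\Lambda_k[h]-\lambda_kr_k(x^*)\int h\Big)^2\le C\big(\|h\|_2^2+\varepsilon\|h\|_1^2\big)\tag{13}$$
*for all $k$ and all $h\in L^1\cap L^2$.*

*Proof.* See Appendix C. ∎

**Proposition 3.** *Under (12) and for $v\ge v_0$, every proper regime satisfies*
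$$\mu_n=s_n(x^*)+O(\varepsilon),\qquad\rho_n=r_n(x^*)+O(\varepsilon)\qquad\text{for all }n.$$

*Proof.* Put $x_0=\sum_kw_k\lambda_k\rho_k\in[0,W]$. By (13), $\operatorname{Var}\Lambda_k(y)\le C\varepsilon$. Hence $x_{nu}(0)$ has mean $x_0$ and, by Minkowski's inequality, variance at most $C\varepsilon$.

Expand $e^{-\omega x}$ around $x_0$. The linear term has mean zero and $\mathbb E_u\omega^2<\infty$, so
$$\mathbb Eq_n(0)=s_n(x_0)+O(\varepsilon),\qquad\operatorname{Var}q_n(0)\le C\varepsilon .$$
Also $\operatorname{Var}L_n(0)=\lambda_n\|f\|_2^2\le C\varepsilon$. Lemma 1, (6) and the Cauchy–Schwarz inequality now give
$$\mu_n=s_n(x_0)+O(\varepsilon),\qquad\mathbb E_n[BS]=\rho_ns_n(x_0)+O(\varepsilon).$$

If class $n$ is finite, then $a_n/s_n(x_0)=\rho_n+O(\varepsilon)$ and $\rho_n\le1$. If it is infinite, then $\rho_n=1$ and $a_n\ge\mu_n\ge s_n(x_0)-C\varepsilon$. In both cases $\rho_n=r_n(x_0)+O(\varepsilon)$. By (11),
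$$c_0|x_0-x^*|\le|x_0-F(x_0)|\le C\varepsilon .$$
The functions $s_n$ and $r_n$ are Lipschitz on $I$ uniformly in $\boldsymbol a$, so we may replace $x_0$ by $x^*$. ∎

Define the high-mobility region
$$\mathcal R=\{\boldsymbol a\in(0,1)^N:\ a_n<s_n(x^*(\boldsymbol a))\text{ for all }n\}.$$

**Theorem 1.** *Consider the model of Section II, with a bounded step density, $\mathbb E|U|^4<\infty$ and condition (M). There is a constant $C$, independent of $\boldsymbol a$ and $v$, such that the following statements hold whenever $v^2>C$.*

1. *Class $n$ is stable if $a_n<s_n(x^*)-C/v^2$.*
2. *Class $n$ is unstable if $a_n>s_n(x^*)+C/v^2$.*
3. *The stability region satisfies*
$$(1-C/v^2)\,\mathcal R\ \subset\ \mathcal R_v\ \subset\ (1+C/v^2)\,\mathcal R .$$

*Proof.* If (12) fails, all classes are stable. The hypothesis of statement 2 then cannot hold, since $s_n(x^*)\ge\sigma_n$.

Suppose (12) holds, and let $C'$ bound the error constant in Proposition 3. If $a_n<s_n(x^*)-C'\varepsilon$, then $a_n<\mu_n$ in $Q^+$. This regime is proper, so class $n$ is finite in it and hence stable. If $a_n>s_n(x^*)+C'\varepsilon$, then $a_n>\mu_n\ge\mathbb E_n[BS]$ in $Q^-$. So class $n$ is infinite in $Q^-$ and hence unstable.

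Now take $C>\max\{v_0^2,C'/\min_n\sigma_n\}$. If $\boldsymbol a=(1-C\varepsilon)\boldsymbol a'$ with $\boldsymbol a'\in\mathcal R$, then $x^*(\boldsymbol a)\le x^*(\boldsymbol a')$. For every $n$, therefore,
$$a_n<(1-C\varepsilon)s_n(x^*(\boldsymbol a))<s_n(x^*(\boldsymbol a))-C'\varepsilon .$$
If instead $\boldsymbol a/(1+C\varepsilon)\notin\mathcal R$, the same monotonicity gives an $n$ with
$$a_n\ge(1+C\varepsilon)s_n(x^*(\boldsymbol a))>s_n(x^*(\boldsymbol a))+C'\varepsilon .$$
This proves both inclusions. ∎

**Corollary 1.** *For Rayleigh link distances, Theorem 1 holds for all densities, powers, thresholds and access probabilities, with*
$$\mathcal R=\Big\{\boldsymbol a:\ 0<a_n<p_n,\quad\frac{\phi_n}{P_n^\delta}\,\frac{a_n}{p_n-a_n}<\frac{1-\sum_k\phi_k\lambda_ka_k}{\sum_kP_k^\delta\lambda_ka_k}\quad\text{for all }n\Big\}.$$

*Proof.* By (3) and Lemma 2, $\boldsymbol a\in\mathcal R$ if and only if some $x>0$ satisfies $a_n<s_n(x)$ for all $n$ and
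$$x=\sum_kP_k^\delta\lambda_ka_k+x\sum_k\phi_k\lambda_ka_k .$$
Solve for $x$ and substitute. ∎

For $p_1=\dots=p_N=1$, this is the region of [4, Theorem 1].

## V. Interpretation of the Results

At finite speed, a source can meet a neighbor that it has just blocked. That neighbor may still be busy only because of the earlier collision. Such a second meeting has probability of order $v^{-2}$, and the high-mobility model omits it. The following theorem shows that this effect moves the stability boundary.

Consider $N\ge2$ classes with $p_n=1$, a common power, a common threshold and a common link-vector law with Rayleigh length. Write $\phi_n=\phi$ and $\sigma=1/(1+\phi\lambda)$. Fix $a_1,\dots,a_{N-1}\in(0,\sigma)$. By Corollary 1, $\mathcal R$ is given by the inequalities $a_n+\phi\sum_k\lambda_ka_k<1$. For the fixed rates, these reduce to $a_N<a^*$, where
$$a^*=\frac{1-\phi\sum_{k<N}\lambda_ka_k}{1+\phi\lambda_N}>\sigma .$$

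**Theorem 2.** *In this setting there are $c,C,v_1>0$, which may depend on $a_1,\dots,a_{N-1}$, with the following property. For $v\ge v_1$, all classes are stable if $a_N<a^*-C/v^2$, and class $N$ is unstable if $a_N>a^*-c/v^2$.*

*Proof.* The first statement follows from Theorem 1 and the linear inequalities above. For the second, see Appendix D. ∎

Thus, in these networks, the high-mobility criterion admits unstable arrival rates at every sufficiently large finite speed. In particular, $C/v^2$ cannot be replaced by $o(v^{-2})$ in Theorem 1.

## VI. Conclusions

The high-mobility region of an $N$-class Aloha network has been shown to describe the network with random-walk mobility up to an error of order $v^{-2}$, and this order is optimal for $N\ge2$. The result holds class by class, for arbitrary access probabilities, and for link-distance laws with a finite fourth moment that satisfy (M). The constants have not been evaluated. The exact position of the boundary within the band of width $O(v^{-2})$, the case of slow motion and the mean delay are not determined here.

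## Appendix A: Proof of Proposition 1

The argument combines mixing, as used in [10], with the construction of Loynes [15] and iterated dominant systems [1], [2].

**Ergodicity.** Shifting time and recentering at $o$ preserves $\mathbb P_n$. Consider events that involve only $o$ and the sources within distance $m$ of it at time $0$, and only their variables in the slots $[-m,m]$. As $m$ varies, these events generate the $\sigma$-field.

Take two such events and shift one by $t>2m+1$. Given the path of $o$, the mean number of other sources involved in both is at most $\lambda(\pi m^2)^2\|f^{*t}\|_\infty$, which tends to $0$. Disjoint parts of a Poisson process are independent, and so are the variables of $o$ in disjoint time windows. Hence the two events are asymptotically independent, and the shift is ergodic.

The event $\{Q_o=\infty\}$ is invariant, so its probability is $0$ or $1$. For a finite class, $(Q_o(t)-Q_o(0))/t\to0$ in probability by stationarity. This ratio is bounded and has mean $a_n-\mathbb E_n[BS]$, which must therefore vanish.

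**The two regimes.** For a service sequence $S$, put
$$\mathcal L(S)(t)=\sup_{t'<t}\Big[\sum_{r=t'}^{t-1}A(r)-\sum_{r=t'+1}^{t-1}S(r)\Big].$$
This process solves the queue recursion. It is finite when the backward averages of $S$ have a limit greater than $a_n$. If a queue holds $q$ packets at time $t_0$ and then receives at least the service $S$, iterating (1) gives
$$Q(t)\le\max\Big\{q+\sum_{r=t_0}^{t-1}(A(r)-S(r)),\ \mathcal L(S)(t)\Big\}.\tag{14}$$
Monotone limits pass through (1), because each link has finitely many blockers in each slot.

Networks started empty at $t_0$ increase to a regime $Q^-$ as $t_0\to-\infty$. Their services are at least its service $S^-$, so $Q^-\le\mathcal L(S^-)$ whenever $a_n<\mu_n$. Thus $Q^-$ is proper. Every initial condition dominates the empty one, so a class that is infinite in $Q^-$ is unstable.

Next put $Q^{(0)}\equiv\infty$. Let $S^{(l)}$ be the service that (1) computes from $Q^{(l)}$. Define $Q^{(l+1)}=\mathcal L(S^{(l)})$ for the classes with $a_n<\mathbb E_nS^{(l)}$, and $Q^{(l+1)}=\infty$ for the others. By induction $Q^{(l)}$ decreases in $l$, and its limit $Q^+$ is a regime. A class that is infinite in $Q^+$ has $a_n\ge\mathbb E_nS^{(l)}$ for every $l$, so $Q^+$ is proper.

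**Domination.** Attach an initial queue length to every source, and let $Q^{t_0}$ be the network started from these lengths at time $t_0$. We claim that for every $l$, almost surely,
$$\limsup_{t_0\to-\infty}Q_i^{t_0}(t)\le Q_i^{(l)}(t)\qquad\text{for all }i,t.\tag{15}$$
This is trivial for $l=0$. Assume it for $l$. It suffices to treat a class with $a_n<\mathbb E_nS^{(l)}$. For the tagged source, define the stationary sequences
$$S^{[m]}(t)=\min\Big\{S^{(l)}(t),\ \inf_{t_0\le t-m}S^{t_0}(t)\Big\}.$$
By (15) and the finiteness of the set of blockers, $S^{[m]}(t)\uparrow S^{(l)}(t)$. By Birkhoff's theorem and conditional monotone convergence, the limiting backward averages of $S^{[m]}$ increase to $\mathbb E_nS^{(l)}$. Almost surely, they therefore exceed $a_n$ for all large $m$.

Fix such an $m$. Apply (14) with $S^{[m]}$ from time $t_0+m$, when the queue holds at most its initial length plus $m$. The first entry of the maximum tends to $-\infty$, so
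$$\limsup_{t_0\to-\infty}Q_o^{t_0}(t)\le\mathcal L(S^{[m]})(t).$$
Only finitely many $t'$ contribute a nonnegative term to this supremum, uniformly in large $m$. Letting $m\to\infty$ gives (15) for $l+1$.

Consequently $\limsup_{t\to\infty}Q_o^{-t}(0)\le Q_o^+(0)$. The variable $Q_o^{-t}(0)$ has the law of the tagged queue $t$ slots after the start. A class that is finite in $Q^+$ is therefore stable. ∎

## Appendix B: Proof of Proposition 2

Put $\bar x=x\pm\eta$, where $0\le\eta\le\eta_0$, and $\bar s=s_k(\bar x)$. Since $\bar x\in[\eta_0,W+\eta_0]$, the rate $\bar s$ stays in a fixed compact subset of $(0,1)$. We construct a decomposition
$$\Lambda_k[h]=\lambda_kr_k(\bar x)+M_{\bar x}+J_{\bar x}\tag{16}$$
such that
$$\mathbb E(\pm J_{\bar x})_+\le D_k^\pm(\bar x),\qquad\mathbb EM_x^2\le C(\|h\|_2^2+\varepsilon),\qquad\mathbb E(M_{\bar x}-M_x)^2\le C\varepsilon\eta^{2/3}.\tag{17}$$
This suffices. Indeed, $(y-b)_+\le y^2/(4b)$ for $b>0$, so (8) holds with
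$$\mathcal E_{k,h}(\eta)=\mathbb E(|M_x|-c_1\eta/2)_++C\varepsilon\eta^{-1/3}.$$
The integral of this function is at most $\mathbb EM_x^2/c_1+C\varepsilon$, which gives (9).

If class $k$ is infinite, take $M_{\bar x}=L_k[h]-\lambda_k$. This variable does not depend on $\bar x$ and has variance $\lambda_k\|h\|_2^2$. Since $a_k\ge\mu_k$,
$$0\le J_{\bar x}=\lambda_k(\bar s-a_k)_+/\bar s\le\lambda_k(\bar s-\mu_k)_+/\bar s\le D_k^+(\bar x).$$
From now on, class $k$ is finite.

**Step 1: the isolated queue.** Consider a queue with independent Bernoulli arrivals and services of rates $a_k$ and $\bar s$. Let $\beta_\tau(q)$ be the probability that it is busy after $\tau$ slots when started from $q$. It is an aperiodic birth–death chain, and $\beta_\tau(q)\to r_k(\bar x)$ for every finite $q$.

Write $\nabla\beta_\tau(q)=\beta_\tau(q+1)-\beta_\tau(q)$. Run two copies from $q$ and $q+1$ with the same inputs. Then $\nabla\beta_\tau(q)$ is the probability that they are in the state $(0,1)$ at time $\tau$. At each visit to this state they merge with probability $\bar s$. Moreover, being in this state at time $\tau$ requires the number of service opportunities so far to equal $q$ plus the number of arrivals. The largest atom of a Binomial$(\tau,\bar s)$ law is $O(\tau^{-1/2})$. Hence
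$$\nabla\beta_\tau\ge0,\qquad\sum_{\tau\ge0}\nabla\beta_\tau(q)\le\frac1{\bar s},\qquad\|\nabla\beta_\tau\|_\infty\le\frac C{\sqrt{\tau+1}}.\tag{18}$$

**Step 2: the decomposition.** Let $h_0=h$ and $h_{\tau+1}(y)=\int h_\tau(y+z)f(z)\,dz$. By (5) and Young's inequality, $\|h_\tau\|_2^2\le C\varepsilon/\tau$ for $\tau\ge1$. With sums over class $k$, define
$$G_\tau=\sum_j\beta_\tau(Q_j(-\tau))\,h_\tau(X_j(-\tau-1)).$$
Then $G_\tau$ is $\mathcal F_{-\tau}$-measurable and $G_0=\Lambda_k[h]$. Also,
$$\mathbb E|G_\tau-\lambda_kr_k(\bar x)|\le\lambda_k\mathbb E_k|\beta_\tau(Q)-r_k(\bar x)|+\sqrt{\lambda_k}\,\|h_\tau\|_2\longrightarrow0 .\tag{19}$$

Put $t=-\tau-1$. Let $d_\tau(0)=0$ and $d_\tau(q)=\mathbb E\nabla\beta_\tau(q-1+A)$ for $q\ge1$, where $A$ is Bernoulli with mean $a_k$. By (1),
$$\mathbb E[\beta_\tau(Q_j(t+1))\mid\mathcal F_t,X_j(t)]=\beta_{\tau+1}(Q_j(t))+(\bar s-\pi_j(t))\,d_\tau(Q_j(t)).$$
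Hence $\mathbb E[G_\tau\mid\mathcal F_t]=G_{\tau+1}+J^{(\tau)}$, where
$$J^{(\tau)}=\sum_jd_\tau(Q_j(t))\,\mathbb E\big[h_\tau(X_j(t))(\bar s-\pi_j(t))\mid\mathcal F_t\big].$$
By stationarity, $\int h_\tau=1$ and (18),
$$\sum_\tau\mathbb E(\pm J^{(\tau)})_+\le\lambda_k\mathbb E_k\Big[\big(\pm(\bar s-\pi_o(0))\big)_+\sum_\tau d_\tau(Q)\Big]\le D_k^\pm(\bar x).$$
Set
$$J_{\bar x}=\sum_{\tau\ge0}J^{(\tau)},\qquad M_{\bar x}=\sum_{\tau\ge0}\big(G_\tau-\mathbb E[G_\tau\mid\mathcal F_{-\tau-1}]\big).$$
The first series converges in $L^1$ and satisfies the first bound in (17). The second has orthogonal terms, and Step 4 shows that it converges in $L^2$. Telescoping and (19) then give (16).

**Step 3: the variance of one term.** For a bounded function $\chi$, let $G=\sum_j\chi(Q_j(t+1))h_\tau(X_j(t))$. We claim that
$$\mathbb E\operatorname{Var}(G\mid\mathcal F_t)\le C\|\chi\|_\infty^2\big(\|h_\tau\|_2^2-\|h_{\tau+1}\|_2^2\big)+C\|\nabla\chi\|_\infty^2\|h_\tau\|_2^2.\tag{20}$$
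Split $G=G'+G''$, where $G'=\sum_j\chi(Q_j(t))h_\tau(X_j(t))$. Given $\mathcal F_t$, the terms of $G'$ are independent. Since
$$\int\operatorname{Var}h_\tau(y+v\xi)\,dy=\|h_\tau\|_2^2-\|h_{\tau+1}\|_2^2,$$
the contribution of $G'$ is bounded by the first term of (20).

The $j$-th term of $G''$ has absolute value at most $\|\nabla\chi\|_\infty h_\tau(X_j(t))$. Given $\mathcal F_t$, group the new randomness into independent blocks, one for each source $l$ of any class. Block $l$ contains the step to $X_l(t)$, the variables $U_l(t),e_l(t),A_l(t)$, and the uniform variables that decide who blocks $l$.

Resampling block $l$ can change only the term of $l$ and the terms of the sources that $l$ blocks before or after the resampling. Put
$$\Upsilon_l=h_\tau(X_l(t))+\sum_{j\ne l}K_{lj}(t)\,h_\tau(X_j(t)).$$
The change in $G''$ is at most $2\|\nabla\chi\|_\infty(\Upsilon_l+\Upsilon_l')$, where $\Upsilon_l'$ is the resampled value. The Efron–Stein inequality gives
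$$\mathbb E\operatorname{Var}(G''\mid\mathcal F_t)\le8\|\nabla\chi\|_\infty^2\,\mathbb E\sum_l\Upsilon_l^2 .$$
The function $\bar\kappa=\sum_{n,k}\mathbb E_u\kappa_{nku}$ is integrable by (2). By the Mecke formula and Young's inequality,
$$\mathbb E\sum_l\Upsilon_l^2\le2\big(\lambda+\lambda^2\|\bar\kappa\|_1+\lambda^3\|\bar\kappa\|_1^2\big)\|h_\tau\|_2^2 .$$
This proves (20).

**Step 4: summation.** Apply (20) with $\chi=\beta_\tau$. The first terms telescope, and (18) bounds the second terms. Thus
$$\mathbb EM_{\bar x}^2\le C\|h\|_2^2+C\sum_{\tau\ge1}\varepsilon/\tau^2\le C(\|h\|_2^2+\varepsilon).$$

For $M_{\bar x}-M_x$, take $\chi$ to be the difference of the functions $\beta_\tau$ for the loads $\bar x$ and $x$. Coupling the two service sequences gives $\|\chi\|_\infty\le\min(1,C\tau\eta)$, so the term $\tau=0$ vanishes. For $\tau\ge1$, (18) then gives $\|\nabla\chi\|_\infty\le C\min(\tau\eta,\tau^{-1/2})$.

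By (20), the terms $1\le\tau\le m$ contribute at most $C\varepsilon\eta^2m^2$. The remaining terms contribute at most
$$C\|h_{m+1}\|_2^2+C\sum_{\tau>m}\varepsilon/\tau^2\le C\varepsilon/m .$$
Choosing $m=\lceil\eta^{-2/3}\rceil$ proves the last bound in (17). ∎

## Appendix C: Proof of Lemma 3

Fix a sign and $0<\eta\le\eta_0$. Put $\bar x=x^*\pm\eta$ and
$$\ell_k=\lambda_kr_k(\bar x)\pm c_1\eta,\qquad Z_k(y)=\big(\pm(\Lambda_k(y)-\ell_k)\big)_+,\qquad\zeta=\sum_kw_k\mathbb EZ_k(0)<\infty .$$
Apply Proposition 2 with $h(y)=f(-y)$, and let $\mathcal E=\sum_kw_k\mathcal E_{k,h}$. Then
$$\zeta\le\mathcal E(\eta)+\sum_nw_nD_n^\pm(\bar x),\qquad\int_0^{\eta_0}\mathcal E(\eta)\,d\eta\le C\varepsilon.\tag{21}$$
The first two steps prove that, for large $v$,
$$\sum_nw_nD_n^\pm(\bar x)\le(1-c_0/2)\,\zeta+C\varepsilon.\tag{22}$$

**Step 1: assigning the service error to the interferers.** Let
$$\psi_\omega(x)=\frac{e^{-\omega\bar x}-e^{-\omega x}}{x-\bar x}=\omega\int_0^1e^{-\omega(\bar x+t(x-\bar x))}\,dt .$$
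On $[0,\infty)$ this function takes values in $[0,\omega]$ and is $\omega^2$-Lipschitz. Moreover, $p_n\mathbb E_u\psi_\omega(x)=\Delta_n(\bar x,x)$ and
$$s_n(\bar x)-q_n(0)=p_n\mathbb E_u\big[\psi_\omega(x_{nu}(0))\,(x_{nu}(0)-\bar x)\big].$$
By (11) and the choice of $c_1$, we have $\pm(\bar x-\sum_kw_k\ell_k)\ge0$. Therefore
$$\big(\pm(x_{nu}(0)-\bar x)\big)_+\le\sum_kw_k\int Z_k(z)\,\gamma_{nku}(dz).$$
Insert these relations in the definition of $D_n^\pm$, using Lemma 1 and (6). Then translate by $-z$ inside the expectation. The result is
$$\sum_nw_nD_n^\pm(\bar x)\le\sum_kw_k\mathbb E[Z_k(0)H_k]+C\varepsilon,\tag{23}$$
where
$$H_k=\sum_n\frac{w_np_n}{s_n(\bar x)}\,\mathbb E_u\int\Lambda_n(-z)\,\psi_\omega(x_{nu}(-z))\,\gamma_{nku}(dz).$$

**Step 2: bounding $H_k$.** Put $\hat x=\sum_nw_n\Lambda_n(0)$ and $L=\sum_nw_nL_n(0)\ge\hat x$. Replacing $\Lambda_n(-z)$ by $\Lambda_n(0)$ and $x_{nu}(-z)$ by $\hat x$ turns $H_k$ into
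$$H=\sum_nw_n\Lambda_n(0)\,\frac{\Delta_n(\bar x,\hat x)}{s_n(\bar x)}.$$
We always have $H\le CL$. If $L\le W+\eta_0$, then (10) gives $H\le1-c_0$.

To bound the error of this replacement, define the following sum over all sources:
$$\operatorname{osc}(z)=\sum_j\big|f(z-X_j(-1))-f(-X_j(-1))\big| .$$
Whatever the queue lengths are,
$$|\Lambda_n(-z)-\Lambda_n(0)|\le\operatorname{osc}(-z),\qquad|x_{nu}(-z)-\hat x|\le\sum_lw_l\int\operatorname{osc}(z'-z)\,\gamma_{nlu}(dz').$$
The bounds on $\psi_\omega$ now give
$$|H_k-H|\le C_2(1+L)\,\Xi,\qquad\Xi=\int\operatorname{osc}(y)\,\nu(dy),$$
for a constant $C_2$. Here $\nu$ is the sum, over the class indices, of the laws of $-z$ weighted by $\omega$ and the laws of $z'-z$ weighted by $\omega^2$. It is a finite measure that does not depend on $v$, $\boldsymbol a$ or $\eta$.

Both $L$ and $\Xi$ are Poisson sums of nonnegative functions bounded by $C\varepsilon$. Their means are $W$ and
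$$\mathbb E\Xi=\lambda\int\|f_1(\cdot+y/v)-f_1\|_1\,\nu(dy).$$
The latter tends to $0$ as $v\to\infty$, by continuity of translations in $L^1$. The $m$-th cumulants of $L$ and $\Xi$ are $O(\varepsilon^{m-1})$. Hence their moments of each order are bounded, and their fourth central moments are $O(\varepsilon^2)$.

It follows that, for $v\ge v_0$, the event
$$\mathcal G=\{L\le W+\eta_0,\ \ C_2(1+W+\eta_0)\,\Xi\le c_0/2\}$$
satisfies $\mathbb P(\mathcal G^c)\le C\varepsilon^2$. On $\mathcal G$ we have $H_k\le1-c_0/2$. The product $Z_k(0)H_k$ is always bounded by a fixed polynomial in $L$ and $\Xi$, so Cauchy–Schwarz gives $\mathbb E[Z_k(0)H_k;\mathcal G^c]\le C\varepsilon$. Together with (23), this proves (22).

**Step 3: integration over $\eta$.** By (21) and (22), $\zeta\le C(\mathcal E(\eta)+\varepsilon)$. Using (22) again,
$$D_k^\pm(x^*\pm\eta)\le C(\mathcal E(\eta)+\varepsilon).$$
Now let $h\ge0$ be any function in $L^2$ with $\int h=1$, and put $Y=\Lambda_k[h]-\lambda_kr_k(x^*)$. Since $r_k$ is Lipschitz, adding (8) for the two signs gives a constant $C_3$ such that
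$$\mathbb E(|Y|-C_3\eta)_+\le2\mathcal E_{k,h}(\eta)+C(\mathcal E(\eta)+\varepsilon).$$
Integrating over $(0,\eta_0]$ and using (9) and (21), we obtain
$$\mathbb E\min(Y^2,|Y|)\le C(\|h\|_2^2+\varepsilon).$$

This bounds $\mathbb E[Y^2;|Y|\le2\lambda_k]$. If $|Y|>2\lambda_k$, then $2\lambda_k<Y\le L_k[h]$, so $Y^2\le4(L_k[h]-\lambda_k)^2$. The right-hand side has mean $4\lambda_k\|h\|_2^2$. This proves (13) for such $h$. The general case follows by scaling and by splitting $h$ into its positive and negative parts. ∎

## Appendix D: Proof of Theorem 2

Normalize the common power to $1$. Then $w_k=1$, the variable $\omega$ is exponential with mean $\phi$, and $\kappa_u$ and $\gamma_u$ do not depend on the classes.

Let $a_N\ge\sigma$, and suppose that class $N$ is finite in $Q^-$. The other classes are finite because $a_k<\sigma$. We work in $Q^-$, and all estimates are uniform in such $a_N$.

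Let $V$ be the probability that no busy source blocks a probe link at the origin in slot $0$, where the probe has no effect on the network. Let $\Theta=\sum_k\lambda_ka_k$, which is the throughput density by Proposition 1. We prove that, as $v\to\infty$,
$$V+\phi\Theta=1+o(\varepsilon),\qquad V-\mu_N\ge c\varepsilon.\tag{24}$$
Since $a_N\le\mu_N$, these relations imply $a_N+\phi\Theta\le1-c\varepsilon/2$ for large $v$. Equivalently, $a_N\le a^*-c'\varepsilon$ with $c'=c/(2+2\phi\lambda_N)$. For large $v$ we also have $a^*-c'\varepsilon>\sigma$. Every $a_N>a^*-c'\varepsilon$ therefore makes class $N$ infinite in $Q^-$, and hence unstable.

**Step 1: the first relation.** Put
$$\Lambda=\sum_k\Lambda_k,\qquad h(y)=f(-y),\qquad h_u(y)=\int f(z-y)\,\gamma_u(dz).$$
Let $\hat x=\Lambda[h]$ and $x_u=\Lambda[h_u]$. Both have mean $x_0=\sum_k\lambda_k\rho_k$. With $g_j=B_j\,\omega h_u(X_j(-1))$, conditioning as in Lemma 1 gives
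$$V=\mathbb E\,\mathbb E_u\prod_j(1-g_j),\qquad\Theta=\mathbb E\,\mathbb E_u\sum_iB_i\,h(X_i(-1))\prod_{j\ne i}(1-g_j).$$
By (7), the last product equals $e^{-\omega x_u}(1+g_i-\frac12\sum_jg_j^2)+O(\omega^2\varepsilon^2)$. Therefore
$$V+\phi\Theta=\mathbb E\,\mathbb E_u\big[(1+\phi\hat x)e^{-\omega x_u}\big]+\mathbb E\,\mathbb E_u\Big[e^{-\omega x_u}\Big(\phi\omega\Lambda[hh_u]-\tfrac12\omega^2(1+\phi\hat x)\Lambda[h_u^2]\Big)\Big]+O(\varepsilon^2).\tag{25}$$

For fixed $u$, scaling and continuity of translations give $\|h_u-h\|_1=o(1)$ and $\|h_u-h\|_2^2=o(\varepsilon)$. Put $Y_u=x_u-\hat x$, which has mean zero. Lemma 3 gives
$$\mathbb E(\hat x-x_0)^2=O(\varepsilon),\qquad\mathbb EY_u^2=o(\varepsilon).$$
It also shows that $\Lambda[hh_u]$ and $\Lambda[h_u^2]$ have variance $O(\varepsilon^3)$, so both equal $x_0\|f\|_2^2+o(\varepsilon)$ in $L^2$. Each of these $o(\varepsilon)$ terms is $O(\varepsilon)$ uniformly in $u$. We may thus average over $u$ by dominated convergence.

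The second term of (25) is consequently
$$x_0\|f\|_2^2\;\mathbb E_u\Big[e^{-\omega x_0}\Big(\phi\omega-\tfrac12\omega^2(1+\phi x_0)\Big)\Big]+o(\varepsilon).$$
The expectation vanishes, because $\mathbb E_u[\omega^me^{-\omega x}]=m!\,\phi^m/(1+\phi x)^{m+1}$.

If $x_u$ is replaced by $\hat x$, the first term of (25) becomes exactly $1$. The error of this replacement is the mean of
$$(1+\phi\hat x)(e^{-\omega x_u}-e^{-\omega\hat x})=-(1+\phi x_0)\,\omega e^{-\omega x_0}Y_u+O\Big((\omega+\omega^2)\,|Y_u|\,\big(|\hat x-x_0|+|Y_u|\big)\Big).$$
The linear term has mean zero, and the remainder has mean $o(\varepsilon)$ by Cauchy–Schwarz. This proves the first relation in (24).

**Step 2: the second relation.** Under $\mathbb P_N$, let $Q$ be the regime $Q^-$ and let $Q'\le Q$ be the same regime with $o$ deleted. Then $V$ is the probability that no source busy in $Q'$ blocks $o$ in slot $0$. The number $\mu_N$ is the corresponding probability for $Q$.

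For a class-$1$ source $j$, consider the event on which all of the following hold:

- (a) $A_o(-2)=A_j(-2)=1$ and $A_j(-1)=0$;
- (b) $Q'_j(-2)=0$;
- (c) $o$ blocks $j$ in slot $-1$, and $j$ blocks $o$ in slot $0$;
- (d) no third source blocks $j$ in slot $-1$;
- (e) no third source blocks $o$ in slot $0$.

On this event $Q'_j(-1)=1$ and $Q'_j(0)=0$. In $Q$, both $o$ and $j$ are busy in slot $-1$, so $j$ fails and $Q_j(0)>0$. The event therefore contributes to $V-\mu_N$. By (c) and (e), the events for different $j$ are disjoint.

Add $j$ by the Mecke formula. Condition on the paths of $o$ and $j$, and on $U_j(-1)=u$ and $U_o(0)=u'$. Given also the paths of all other sources, the events (a)–(e) are independent, since they use disjoint sets of slot variables. The conditional probabilities of (a) and (c) do not depend on those other paths. Those of (b), (d) and (e) decrease when a path is added. By the Harris–FKG inequality, the joint probability of (b), (d) and (e) is at least
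$$\mathbb P\big(Q_j'(-2)=0\mid\text{path of }j\big)\,e^{-\lambda\omega(u)}e^{-\lambda\omega(u')}.$$
By translation invariance, the first factor depends only on the steps of $j$ before time $-2$. Its mean is $1-\rho_1$.

Put $b(z)=\mathbb E_u[e^{-\lambda\omega}\kappa_u(z)]>0$, and let $\tilde f$ be the density of the difference of two independent steps. Integrating over the relative positions of $o$ and $j$ in slots $-1$ and $0$ gives
$$V-\mu_N\ge\lambda_1a_Na_1(1-a_1)(1-\rho_1)\iint b(z)\,b(z')\,\tilde f(z+z')\,dz\,dz' .$$
By Proposition 3, $1-\rho_1\ge1-a_1/\sigma-C\varepsilon$, which is bounded away from zero for large $v$. Also, $v^2\tilde f(y)\to\|f_1\|_2^2>0$ for each $y$. By Fatou's lemma, the double integral is at least $c\varepsilon$ for large $v$. This proves the second relation in (24). ∎
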